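# Relative-error bounds for network-based naive Bayes classification

Claude

*Autonomous unpublished manuscript*

**Abstract** The network-based naive Bayes (NNB) rule classifies a node from its binary predictors and its links to labelled nodes. It is known to be consistent for a fixed number of well-separated classes, under restrictions on dimension and sparsity. We compare its error probability with the Bayes error $R^*$, which may be exponentially small. Assume that the probability of each predictor and each link is bounded away from one and varies across classes by at most a constant factor. Fix the training labels, take their proportions as the class probabilities, and let the smallest class size $m$ exceed a constant. With $d$ predictors and $K$ classes, a clipped NNB rule has error at most $R^*\exp\{C(\sqrt\varepsilon+\varepsilon)\}$, where $\varepsilon\le\{d+2K+\log(K/R^*)\}/m$. The original rule obeys the same bound up to an explicit remainder. No separation is needed, and $K$, $d$ and the sparsity are arbitrary. For equal class sizes and non-rare predictors, under mild size conditions, no classifier improves the worst-case order of the exponent. In the original separated setting, with link probabilities of order $n^{-\gamma}$ and $\gamma<2$, we also find the exact region in which NNB is consistent.

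**Keywords** classification, minimax lower bound, naive Bayes, oracle inequality, social network data

**MSC(2020)** 62H30, 62C20, 91D30

## 1 Introduction

Naive Bayes treats predictors as independent within each class, which makes it easy to fit in high dimensions. Huang et al. [9] extended it to social networks by adding a directed block model for the links. Their Theorem 2.1 concerns $n$ labelled nodes, a fixed number of classes, $d\asymp n^\lambda$ predictors and link probabilities of order $n^{-\gamma}$. Every predictor must separate every pair of classes, and links must be more likely within classes than between them. The theorem states that the NNB rule is consistent if
$$0\le\gamma<1/4,\qquad\text{or}\qquad 1/4\le\gamma<1/2<\lambda\le1,\qquad\text{or}\qquad 1/2\le\gamma<\lambda\le1.\tag{1.1}$$

Sharper results are available for related models. For block models without predictors, the optimal error exponent is known (see [10, 14]), and some bounds also capture the polynomial prefactor (see [15, 16]). Exact recovery with node attributes has been studied through Chernoff-type divergences (see [2, 5]). For two classes and Gaussian predictors of growing dimension, sharp thresholds account for the cost of learning the class means (see [1, 13]). These papers treat the harder problem in which labels are missing, and we do not improve them in that setting. Their guarantees take the form of exponents, thresholds or rates.

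Outside networks, finite-sample bounds are known for naive Bayes (see [3, 11]), and estimation noise is known to accumulate over predictors (see [6]). For sequences on a fixed alphabet, the attainable error exponents depend on the length of the training data (see [8]). To our knowledge, none of this work determines the factor by which learning the NNB parameters inflates the Bayes error.

We study that factor. The worst-case ratio to the Bayes error is the competitive minimax criterion of Feder and Merhav [7]. There are three results.

1. When probabilities are comparable across classes and bounded away from one, we prove a multiplicative oracle inequality. It allows any number of classes, unequal class sizes, rare or irrelevant predictors, and any sparsity.
2. For equal class sizes and non-rare predictors, under mild size conditions, we prove a matching worst-case lower bound for all classifiers.
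3. Under the assumptions of [9] and for $\gamma<2$, the original rule is consistent if and only if $\lambda>0$ or $\gamma<1$. Its error is $1+o(1)$ times the Bayes error when $\lambda<1$ and $0<\gamma<2-\lambda$.

Section 2 gives the model, the rules and the main theorems. Section 3 applies them in three regimes, and Section 4 lists open questions. The proofs are in the appendices.

## 2 Methodology

### 2.1 Network-based naive Bayes model

Node $i$ has a label $Y_i\in\{1,\dots,K\}$, with $K\ge2$, and predictors $X_{i1},\dots,X_{id}\in\{0,1\}$. For $i\ne i'$, let $a_{ii'}=1$ if $i$ follows $i'$, and $a_{ii'}=0$ otherwise. Given the labels, all these variables are independent, with
$$\mathrm P(X_{ij}=1\mid Y_i=k)=\mu_{kj},\qquad \mathrm P(a_{ii'}=1\mid Y_i=k,Y_{i'}=l)=\pi_{kl}.$$
The first $n$ nodes form the training set. We predict $Y_{n+1}$ from the vector $x$ of the $d$ predictors and $2n$ link indicators of node $n+1$.

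Except in Corollary 3.1, the training labels are fixed. Let $n_k$ be the size of class $k$ and put $m=\min_kn_k$. The new node belongs to class $k$ with probability $\alpha_k=n_k/n$.

Divide the bits of $x$ into $d+2K$ *groups*. Group $g$ has $s_g$ bits, each with success probability $\theta_{kg}$ when $Y_{n+1}=k$.

| Group $g$ | $s_g$ | $\theta_{kg}$ |
|---|---|---|
| predictor $j$ | $1$ | $\mu_{kj}$ |
| links to class $r$ | $n_r$ | $\pi_{kr}$ |
| links from class $r$ | $n_r$ | $\pi_{rk}$ |

If $U_g$ counts the ones in group $g$, the joint probability of class $k$ and data $x$ is
$$p_k(x)=\alpha_k\prod_g\theta_{kg}^{U_g}(1-\theta_{kg})^{s_g-U_g}.\tag{2.1}$$
The risk $R(\phi)$ of a classifier $\phi$ is its error probability, taken over both the training data and the new node. The Bayes rule knows the parameters and has risk
$$R^*=\sum_x\Big\{\sum_kp_k(x)-\max_kp_k(x)\Big\}.$$
Every classifier satisfies $R(\phi)\ge R^*$.

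### 2.2 Classification rule

The maximum likelihood estimator $\hat\theta_{kg}$ is a training frequency. It uses $n_k$ trials for a predictor, and $n_kn_r$ or $n_k(n_k-1)$ trials for a link group. For $m\ge2$, this is always at least $ms_g/2$ trials. The NNB rule $\hat Y$ of [9] maximizes (2.1) with $\hat\theta$ in place of $\theta$. We set $0^0=1$ and resolve ties in favour of the smallest label.

One zero frequency can exclude the true class, whatever the other evidence. We therefore also consider a clipped rule. Fix $\nu\in(0,1/4]$ and let $\bar\theta_g=K^{-1}\sum_k\hat\theta_{kg}$. If $\bar\theta_g>0$, let $\tilde\theta_{kg}$ be the point nearest to $\hat\theta_{kg}$ in
$$\big[\,\nu\bar\theta_g/4,\ \min\{4\bar\theta_g/\nu,\ 1-\nu/2\}\,\big].\tag{2.2}$$
If $\bar\theta_g=0$, put $\tilde\theta_{kg}=1/2$ for all $k$, so that the group is ignored. The clipped rule $\tilde Y$ maximizes (2.1) with $\tilde\theta$ in place of $\theta$. Its computational cost has the same order as that of $\hat Y$.

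### 2.3 Theoretical properties

Positive constants $c,C,C_0,m_0$ depend only on $\nu$, and $c,C$ may change from line to line. The upper bound needs two conditions.

**(C1)** Each group has a scale $\rho_g\in(0,1-\nu]$ such that $\nu\rho_g\le\theta_{kg}\le\rho_g$ for all $k$.

**(C2)** $m\ge m_0$, where $m_0$ is a sufficiently large constant.

Neither rule uses the scales, which may be arbitrarily small. Condition (C1) imposes no gap between classes and no preference for within-class links. Put $b_g=s_g\rho_g$ and define
$$D=\sum_g\min(1,mb_g)\le d+2K,\qquad \varepsilon=\frac{D+\log(K/R^*)}{m}.$$
Thus $D$ counts the parameters of one class, discounting groups in which ones are seldom observed.

**Theorem 2.1.** *Under* (C1) *and* (C2), *for all $n$, $d$ and $K$,*
$$R(\tilde Y)\le R^*\exp\{C(\sqrt\varepsilon+\varepsilon)\}.\tag{2.3}$$
*The original rule satisfies $R(\hat Y)\le R(\tilde Y)+r_n$, where $r_n=2K\sum_g\exp(-cmb_g)$.*

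In particular, $R(\tilde Y)/R^*\to1$ whenever $\varepsilon\to0$. The same holds for $\hat Y$ if also $r_n=o(R^*)$. Since $\sqrt\varepsilon\le1+\varepsilon$, we always have
$$R(\tilde Y)\le C\exp\{C(D+\log K)/m\}\,(R^*)^{1-C/m}.\tag{2.4}$$

For the converse we use the following setting.

**(C3)** All classes have size $m$, and $d\ge1$. Predictor groups have scale $1-\nu$, and link groups have a common scale $\rho$. Either $n\rho\ge1$ or $d\ge K$. Finally, $\Lambda:=d+n\rho\ge C_0\log n$, where $C_0$ is sufficiently large.

Let $\Theta$ be the set of all $(\mu,\pi)$ satisfying (C1) with these scales. For $0<I\le\infty$, define
$$\mathcal M(I)=\inf_\phi\ \sup_{(\mu,\pi)\in\Theta:\ R^*\ge e^{-I}}\frac{R(\phi)}{R^*},\qquad \varepsilon_I=\frac{D+I}{m}.$$
The infimum is over all classifiers, including randomized ones and those that know $\nu$, $\rho$ and $I$.

**Theorem 2.2.** *Under* (C2) *and* (C3),
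$$c\big(\sqrt{\varepsilon_\Lambda}+\varepsilon_\Lambda\big)\le\log\mathcal M(\infty)\le C\big(\sqrt{\varepsilon_\Lambda}+\varepsilon_\Lambda\big).\tag{2.5}$$
*Moreover, for $C_0\log n\le I\le\Lambda$,*
$$c\min(I,\varepsilon_I)\le\log\mathcal M(I)\le C\min\big(I,\sqrt{\varepsilon_I}+\varepsilon_I\big).\tag{2.6}$$
*The rule $\tilde Y$ attains both upper bounds.*

At each such error level $e^{-I}$, the Bayes error can therefore be matched uniformly, up to a factor $1+o(1)$, if and only if $m/(D+I)\to\infty$. Each class needs many more nodes than it has effective parameters. It also needs many more nodes than the exponent $I$.

## 3 Illustrative examples

The following cases are analytical consequences of the theorems.

**Case 1** (Polynomial scaling). Consider the setting of [9]. The number $K$ is fixed, and all labels are independent, with class probabilities bounded away from zero. Let $d\asymp n^\lambda$, $\pi_{kl}\asymp n^{-\gamma}$, $\pi_{kl}\le1-\nu$ and $\mu_{kj}\in[\nu,1-\nu]$. For all $k\ne l$ and all $j$, assume
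$$|\mu_{kj}-\mu_{lj}|\ge\nu,\qquad \pi_{kk}-\pi_{lk}\ge\nu\rho,\qquad\text{where }\rho=\max_{k,l}\pi_{kl}.\tag{3.1}$$
Write $\bar R$ and $\bar R^*$ for the unconditional errors of the original rule and the Bayes rule. If a class has fewer than two training nodes, $\hat Y$ may be defined arbitrarily.

**Corollary 3.1.** *In this setting, let $\lambda\ge0$ and $0\le\gamma<2$, and put*
$$\kappa=\min\{\max(\lambda,1-\gamma),\ 1,\ 2-\gamma\}.$$

(a) *For large $n$, $ce^{-Cn^\kappa}\le\bar R\le Ce^{-cn^\kappa}$, with constants independent of $n$. Hence $\hat Y$ is consistent if and only if $\lambda>0$ or $\gamma<1$.*

(b) *If $\lambda<1$ and $0<\gamma<2-\lambda$, then $\bar R/\bar R^*\to1$.*

(c) *If $\lambda>1$ or $\gamma>2-\lambda$, then $\bar R/\bar R^*\to\infty$.*

Part (a) contains all three regions in (1.1). The failure in (c) is caused by zero frequencies.

**Case 2** (Many classes). Assume (C2) and (C3), with $n\rho\ge1$. By (2.5), some classifier has $R(\phi)/R^*\to1$ uniformly over $\Theta$ if and only if
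$$K(d+K+n\rho)=o(n).$$
Consistency needs less. Under (3.1), bounding each pairwise error by the Hellinger affinity gives $R^*\le Ke^{-c(d+m\rho)}$. Then (2.4) gives $R(\tilde Y)\le Ce^{-c(d+m\rho)}$ as soon as $d+m\rho\ge C(\log K+K/m)$. With enough predictors, $K$ may therefore be proportional to $n$.

**Case 3** (Rare or irrelevant predictors). Assume (C1), with $K$ fixed, $m\asymp n$, $d=o(n)$ and $\log(1/R^*)=o(n)$. Then $R(\tilde Y)/R^*\to1$. This needs no feature selection, however many predictors are rare or irrelevant.

## 4 Concluding remarks

Under (C1) and (C2), the cost of learning the NNB model is controlled by the single quantity $\varepsilon$. Under (C3), the resulting worst-case bound has the best possible order.

Three questions remain. First, our constants are not sharp, and for small $\varepsilon_I$ the bounds in (2.6) differ by a square root. Second, Corollary 3.1 does not give the limit of $\bar R/\bar R^*$ on the boundary of the region in (b). Third, we assume a correctly specified model with observed training labels. It would be useful to know whether (2.3) survives when most labels are missing.

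## Appendix A A technical lemma

Fix a group and omit its subscript. For a fixed integer $0\le U\le s$, define
$$\zeta_k=U\log\frac{\tilde\theta_k}{\theta_k}+(s-U)\log\frac{1-\tilde\theta_k}{1-\theta_k},\qquad y=U+b,\qquad z_k=U-s\theta_k,\qquad M=mb.$$

**Lemma A.1.** *Under* (C1) *and* (C2), *for $k\ne l$,*
$$\log\mathrm E\,e^{2(\zeta_l-\zeta_k)}\le C\min\Big\{y,\ \frac{y+z_k^2+z_l^2}{M}\Big\}.$$

*Proof.* Put $V=y+s\bar\theta$. By (C1) and (2.2), $|\zeta_l-\zeta_k|\le CV$. This also holds when $\bar\theta=0$, since the common value $1/2$ cancels.

The variable $s\bar\theta$ is a sum of independent variables in $[0,2/m]$ and has mean at most $b$. Hence, for $a\ge0$,
$$\mathrm E\,e^{as\bar\theta}\le\exp(e^ab),\qquad \mathrm E(s\bar\theta)^2\le b^2+2b/m.\tag{A.1}$$
This proves the bound $Cy$.

Let $c_0$ be a small constant, chosen below, and take $m_0\ge4/c_0$. If $M<1$, the second bound follows from the first. The same is true if $y>c_0M$, because then $z_k\ge y-2b\ge y/2$ and $z_k^2/M\ge c_0y/4$. We may thus assume $M\ge1$ and $y\le c_0M$.

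Let $\theta_k^\circ$ be the projection of $\hat\theta_k$ on $\mathcal J=[\nu\rho/2,(1+\nu/2)\rho]$. Define $\zeta_k^\circ$ as $\zeta_k$ with $\theta_k^\circ$ in place of $\tilde\theta_k$, and put $e_k=(\theta_k^\circ-\theta_k)/\rho$. Since $|e_k|\le2$, Bernstein's inequality gives
$$\mathrm P(|e_k|\ge u)\le2e^{-cMu^2}\qquad(u\ge0).\tag{A.2}$$
The projection acts only if $|\hat\theta_k-\theta_k|\ge\nu\rho/2$. Therefore $|\mathrm Ee_k|\le2\operatorname{var}(\hat\theta_k)/(\nu\rho^2)\le C/M$.

Taylor's formula gives
$$|\zeta_k^\circ|\le Cy,\qquad|\zeta_k^\circ-\beta_ke_k|\le Cye_k^2,\qquad\text{where }\beta_k=\frac{\rho z_k}{\theta_k(1-\theta_k)}.$$
Here $|\beta_k|\le C|z_k|\le Cy$. For small enough $c_0$, the sub-Gaussian bound (A.2) yields
$$\mathrm Ee^{\pm4\beta_ke_k}\le e^{C'(y+z_k^2)/M},\qquad \mathrm Ee^{4Cye_k^2}\le e^{C'y/M}.$$
By the Cauchy–Schwarz inequality and the independence of $\hat\theta_k$ and $\hat\theta_l$,
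$$\mathrm Ee^{2(\zeta_l^\circ-\zeta_k^\circ)}\le\exp\{C(y+z_k^2+z_l^2)/M\}.\tag{A.3}$$

Let $\mathcal E$ be the event that $\hat\theta_k$, $\hat\theta_l$ and $\bar\theta$ all lie in $\mathcal J$. Bernstein's inequality gives $\mathrm P(\mathcal E^c)\le6e^{-cM}$. When $\bar\theta\in\mathcal J$, the interval (2.2) contains $\mathcal J$. Thus $\zeta_k=\zeta_k^\circ$ and $\zeta_l=\zeta_l^\circ$ on $\mathcal E$. Replacing $\zeta^\circ$ by $\zeta$ changes the left side of (A.3) by at most
$$C\,\mathrm E(Ve^{CV};\mathcal E^c)\le C(\mathrm EV^2)^{1/2}(\mathrm Ee^{4CV})^{1/4}\mathrm P(\mathcal E^c)^{1/4}\le Cye^{C'y-cM}\le Cy/M.$$
Here we used (A.1), the inequality $b/m\le b^2$, and a sufficiently small $c_0$. Adding this to (A.3) proves the lemma. □

## Appendix B Proof of Theorem 2.1

Let $k^*=k^*(x)$ maximize $p_k(x)$. Let $W$ be the probability measure that gives mass $p_l(x)/R^*$ to each pair $(x,l)$ with $l\ne k^*(x)$. It is the law of the new node's data and label, given that the Bayes rule errs. Below, $\mathrm E$ averages over the training data with $x$ fixed.

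**Step 1.** We reduce the ratio of risks to a moment under $W$. Let $\tilde p_k$ be (2.1) with the clipped estimates, and put
$$Z=Z(x,l)=\frac{\tilde p_l(x)\,p_{k^*}(x)}{p_l(x)\,\tilde p_{k^*}(x)}.$$
The usual identity for the excess risk (see [4]) is
$$R(\tilde Y)-R^*=\sum_x\mathrm E\{p_{k^*}(x)-p_{\tilde Y}(x)\}.$$
If $\tilde Y=l\ne k^*$, then $\tilde p_l\ge\tilde p_{k^*}$, so $p_{k^*}-p_l\le p_l(Z-1)_+$. Also $(Z-1)_+\le v+\sqrt v$ for $v=Z+Z^{-1}-2$. Jensen's inequality gives
$$R(\tilde Y)/R^*\le1+\eta+\sqrt\eta,\qquad \eta=\mathrm E_W\mathrm E(Z+Z^{-1}-2).\tag{B.1}$$

**Step 2.** We bound $\mathrm EZ^{\pm1}$ for fixed $(x,l)$. Call a group *dense* if $b_g\ge1$. There are at most $D$ dense groups. With $\mathrm{kl}$ denoting the Bernoulli Kullback–Leibler divergence, put
$$G_{kg}=s_g\,\mathrm{kl}(U_g/s_g,\theta_{kg})\,\mathbf 1\{b_g\ge1\},\qquad G_k=\sum_gG_{kg}.$$
For constants $C_1\ge1$ and $C_2$, define the nondecreasing functions
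$$H_g(U)=C_2\min\{U,\ U^2/(mb_g)\}\,\mathbf 1\{b_g<1\text{ or }U>C_1b_g\},\qquad H=\sum_gH_g(U_g).$$
The bound of Lemma A.1 is at most
$$C\min(b_g,1/m)+C(G_{kg}+G_{lg})/m+H_g(U_g).$$
To verify this, consider three cases.

- If $b_g<1$ and $U_g=0$, then $y=b_g$ and $|z_k|,|z_l|\le b_g$. The first term suffices.
- If $b_g\ge1$ and $U_g\le C_1b_g$, use $\mathrm{kl}(u,v)\ge(u-v)^2/\{2\max(u,v)\}$. It gives $z_k^2\le2C_1b_gG_{kg}$, and likewise for $l$. The first two terms suffice.
- Otherwise $U_g\ge\max(1,b_g)$, so $y\le2U_g$ and $|z_k|,|z_l|\le U_g$. The last term suffices, with $C_2$ independent of $C_1$.

The estimates for different in-link groups use disjoint sets of trials, so they are independent. The same holds for the predictor and out-link groups taken together. Applying the Cauchy–Schwarz inequality to these two families gives
$$\mathrm EZ^{\pm1}\le\Phi(x,l):=\exp\{C_3(D+G_l+G_{k^*})/m+H\}.\tag{B.2}$$

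**Step 3.** We control $G_l$ and $G_{k^*}$ under $W$. For a new node of class $k$, Chernoff's bound gives $\mathrm P(G_{kg}\ge u)\le2e^{-u}$. Hence $e^{G_{kg}/2}$ has mean at most $3$, and
$$\sum_{x,k}p_k(x)e^{G_k(x)/2}\le3^D.$$
The $x$-marginal of $W$ is $w(x)/R^*$, where
$$w(x)=\min_k\sum_{l\ne k}p_l(x)\le Kp_{k^*}(x).$$
It follows that $\mathrm E_We^{G_l/2}$ and $\mathrm E_We^{G_{k^*}/2}$ are both at most $3^DK/R^*$. If $m\ge6C_3$, Jensen's inequality gives
$$\mathrm E_We^{3C_3G/m}\le(3^DK/R^*)^{6C_3/m}\le e^{C\varepsilon}\qquad\text{for }G=G_l,\ G_{k^*}.\tag{B.3}$$

**Step 4.** We control $H$ under $W$. Switching one bit of group $g$ from $0$ to $1$ multiplies every $p_k(x)$ by at most $\rho_g/(1-\rho_g)$. It therefore multiplies $w(x)$ by at most this factor. So, under the $x$-marginal of $W$, the bit equals one with probability at most $\rho_g$, given all the other bits.

Revealing the bits one at a time couples them below independent Bernoulli$(\rho_g)$ variables. Since each $H_g$ is nondecreasing,
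$$\mathrm E_We^{3H}\le\prod_g\mathrm Ee^{3H_g(B_g)},\qquad B_g\sim\mathrm{Bin}(s_g,\rho_g),$$
where the expectations on the right are over $B_g$.

Each factor is at most $\mathrm Ee^{3C_2B_g}\le e^{Cb_g}$. For a second bound, put $a=3C_2+2$ and choose $C_1=e^a$. The indicator in $H_g(B_g)$ is at most $\exp(C_1+B_g-C_1b_g)$. Using $e^t-1\le te^t$ and $B_g\le e^{B_g}$, we obtain
$$\mathrm Ee^{3H_g(B_g)}-1\le\frac{Ce^{-C_1b_g}}{mb_g}\,\mathrm E(B_ge^{aB_g})\le\frac Cm,$$
because $\mathrm E(B_ge^{aB_g})\le b_ge^a\exp(e^ab_g)$. The two bounds together give
$$\mathrm E_We^{3H}\le\exp\Big\{C\sum_g\min(b_g,1/m)\Big\}=e^{CD/m}.\tag{B.4}$$

**Step 5.** Hölder's inequality, (B.3) and (B.4) show that $\mathrm E_W\Phi\le e^{C\varepsilon}$. By (B.2), $\eta\le2(e^{C\varepsilon}-1)$. Now (B.1) gives (2.3).

If every $\hat\theta_{kg}$ lies in $[\nu\rho_g/2,(1+\nu/2)\rho_g]$, then so does $\bar\theta_g$. No estimate is then clipped, and $\hat Y=\tilde Y$. By Bernstein's inequality and a union bound, this fails with probability at most $r_n$. □

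## Appendix C Proof of Theorem 2.2

We use the standard two-point and random-sign methods. The inequalities of Pinsker and Bretagnolle–Huber (see [12]) state that
$$\sum\min(P,Q)\ge\max\Big\{1-\sqrt{\mathrm{KL}(P,Q)/2},\ \tfrac12e^{-\mathrm{KL}(P,Q)}\Big\}.\tag{C.1}$$
Write $f_k=p_k/\alpha_k$ and $A^*=\sum_x\min(f_1,f_2)$, so that $R^*\ge A^*/K$.

On $\Theta$ we have $\mathrm{KL}(f_1,f_2)\le C\Lambda$, and hence $\log(K/R^*)\le C\Lambda$. If $R^*\ge e^{-I}$, then $\log(K/R^*)\le2I$ and $R(\tilde Y)/R^*\le e^I$. Theorem 2.1 now gives both upper bounds.

For the lower bounds we prove that
$$\log\mathcal M(I)\ge c\Big\{\frac Im+\frac I{\sqrt{m\Lambda}}+\min\Big(I,\ \frac Dm+\sqrt{\frac Dm}\Big)\Big\}.\tag{C.2}$$
This implies (2.6). It also implies (2.5) on taking $I=\Lambda$, because $D=d+2K\min(1,m^2\rho)\le2m\Lambda$.

**Step 1.** We reduce the problem to classes 1 and 2. By the Varshamov–Gilbert bound, $\{0,1\}^L$ contains at least $e^{L/8}$ words at mutual distance at least $L/4$. Let $K_0$ be a large absolute constant. When $K\ge K_0$, fix disjoint sets $S,S',T\subset\{3,\dots,K\}$, each of size $\lfloor(K-2)/3\rfloor$.

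Start with every parameter at half its scale. Raise some parameters to their full scale, as follows.

- If $d\ge n\rho$, use such words to choose the raised entries of $(\mu_{kj})$ on $\lceil d/2\rceil$ predictors. Give classes 1 and 2 the same word, and each other class its own word.
- If $d<n\rho$ and $K\ge K_0$, do the same with $(\pi_{kr})_{r\in T}$.
- If $d<n\rho$ and $K<K_0$, raise $\pi_{ll}$ for every $l\ge3$.

Now $f_1=f_2$. For every other pair, the coordinates just used give $\sum_x\sqrt{f_kf_l}\le e^{-c_1\Lambda}$. The changes in Steps 2 and 3 preserve this bound. Hence
$$A^*\le KR^*\le A^*+K^2e^{-c_1\Lambda}.$$

Those changes will also satisfy
$$\mathrm{KL}(f_1,f_2)\le\min(c_1,1)\,I/4.\tag{C.3}$$
For large $C_0$, (C.1) then gives $R^*\ge e^{-I}$ and $KR^*\le(1+1/n)A^*$. Put
$$A(\phi)=\mathrm P(\phi\ne1\mid Y_{n+1}=1)+\mathrm P(\phi=1\mid Y_{n+1}=2).$$
Since $KR(\phi)\ge A(\phi)$,
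$$\log\{R(\phi)/R^*\}\ge\log\{A(\phi)/A^*\}-1/n.\tag{C.4}$$

**Step 2.** We obtain the first two terms of (C.2). Choose two equally large sets of bits of $x$. In the three cases above, take respectively:

- two disjoint sets of $\lfloor d/4\rfloor$ unused predictors;
- the links to classes in $S$, and those to classes in $S'$;
- the links in either direction with class 1, and those with class 2.

Let $U$ and $U'$ be the two counts. Let $P_0$ be their common binomial law at the starting parameter, and put $P_t(U)=P_0(U)e^{tU-\psi(t)}$, where $\psi$ normalizes the law. This shifts the log odds of each bit by $t$. For $0\le t\le1/2$, the shifted probabilities satisfy (C1) and $\psi''(t)\asymp\Lambda$.

Let $h=c_2\sqrt{I/\Lambda}$ and $0<\delta\le h/4$. Define two parameters, indexed by $\pm$, through the laws of $(U,U')$:
$$f_1^\pm=P_{h\pm\delta}\otimes P_0,\qquad f_2^\pm=P_0\otimes P_{h\mp\delta}.$$
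In the third case this changes only $\pi_{11}$ and $\pi_{22}$. A small $c_2$ ensures (C.3). The two laws of the training data have divergence at most $Cm\Lambda\delta^2$. Given $(U,U')$, the rest of $x$ has the same law for both classes and both signs, so it acts only as randomization.

By symmetry, $A^*$ and $B=\sum(f_1^\pm f_2^\pm)^{1/2}$ do not depend on the sign. Moreover,
$$(f_1^\pm f_2^\pm)^{1/2}=B\,P_{(h\pm\delta)/2}\otimes P_{(h\mp\delta)/2},\qquad \ell_\pm:=\log\frac{f_1^\pm}{f_2^\pm}=h(U-U')\mp\Gamma,$$
where $\Gamma=\psi(h+\delta)-\psi(h-\delta)-\delta(U+U')$.

These binomial laws have atoms at most $C/\sqrt\Lambda$. For fixed $U'$, the values of $\ell_+$ form a progression with step $h+\delta$. Therefore
$$A^*=\sum(f_1^+f_2^+)^{1/2}e^{-|\ell_+|/2}\le\frac{CB}{h\sqrt\Lambda}.\tag{C.5}$$

Put $u=\delta h\Lambda$ and $\mathcal U=\{U:|U-\psi'(h/2)|\le2\psi''(h/2)^{1/2}\}$. Then $P_{h/2}(\mathcal U)\ge3/4$. Taking $C_0$ large makes $h\sqrt\Lambda=c_2\sqrt I$ large. Thus, for $U,U'\in\mathcal U$,
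$$\Gamma\ge2\delta\{\psi'(3h/4)-\psi'(h/2)-C\sqrt\Lambda\}\ge2c_3u.$$
Let $\mathcal F$ be the set of $(U,U')\in\mathcal U^2$ with $h|U-U'|\le c_3\min(u,1)$. On $\mathcal F$,
$$\ell_+\le-c_3u,\qquad\ell_-\ge c_3u,\qquad(f_1^\pm f_2^\pm)^{1/2}\ge cBe^{-C\Lambda\delta^2}P_{h/2}(U)P_{h/2}(U').$$
The last inequality uses $\psi''\le C\Lambda$ and $\delta|U-U'|\le c_3$.

Partition $\mathcal U$ into at most $Ch\sqrt\Lambda/\{h+\min(u,1)\}$ sets of consecutive integers, each of diameter at most $c_3\min(u,1)/h$. The Cauchy–Schwarz inequality gives
$$P_{h/2}^{\otimes2}(\mathcal F)\ge\frac{c\{h+\min(u,1)\}}{h\sqrt\Lambda}.$$

On $\mathcal F$, the optimal tests for the two signs disagree. Any decision therefore incurs, under one sign, the excess error
$$|f_1^\pm-f_2^\pm|=2(f_1^\pm f_2^\pm)^{1/2}\sinh(|\ell_\pm|/2).$$
The excess is nonnegative everywhere else. Sum over $\mathcal F$ and integrate against the minimum of the two training laws. By (C.1) and (C.5),
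$$\max_\pm\frac{A(\phi)}{A^*}\ge1+c\{h+\min(u,1)\}\,e^{-Cm\Lambda\delta^2}\sinh(c_3u/2).$$

Put $a=I/m$ and choose $\delta$ so that $u=c_4(\sqrt a+a)$. Then $m\Lambda\delta^2=u^2/(c_2^2a)$ and $\delta/h=u/(c_2^2I)$. A small $c_4$ ensures $\delta\le h/4$ and $Cm\Lambda\delta^2\le1+c_3u/8$. Since $\sinh t\ge te^{t/2}/2$, we conclude that
$$\max_\pm\log\frac{A(\phi)}{A^*}\ge c\{h+\min(u,1)\}u\ge c\Big(\frac I{\sqrt{m\Lambda}}+\frac Im\Big).\tag{C.6}$$

**Step 3.** We obtain the last term of (C.2), starting again from the parameter of Step 1. If $K_0d\ge K\min(1,m^2\rho)$, select the unused predictor groups. Otherwise $K>K_0d$, so $n\rho\ge1$ by (C3). In that case select the groups of links to classes in $S$.

Either way, we have $q$ groups of common size $s$ and scale $\varrho$. With $b=s\varrho$, they satisfy $qb\ge c$ and $q\min(1,mb)\asymp D$.

Put $p=\varrho/2$. In these groups, give class 1 the probabilities $p(1+\sigma_g\tau)$, where the $\sigma_g$ are independent uniform signs. For a small constant $\omega\le1/2$, choose $\tau>0$ so that
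$$v:=qb\tau^2=\omega^2\min\{I,\ q\min(b,1/m)\}.$$
Then $\tau\le\omega$ and $mb\tau^2\le\omega^2$. The parameter lies in $\Theta$. Also $\mathrm{KL}(f_1,f_2)\le Cv$, so (C.3) holds for small $\omega$. Until the end of this step, constants do not depend on $\omega$.

We first bound $A^*$. The Hellinger affinity gives $A^*\le e^{-cv}$. For small $v$ we need more. At least half the signs agree, and the total count in those groups is $\mathrm{Bin}(N,p(1\pm\tau))$ under $f_1$ and $\mathrm{Bin}(N,p)$ under $f_2$. Here $Np\asymp qb\ge c$. For $j=\lfloor(N-1)p\rfloor$, Stirling's formula gives
$$\frac{\partial}{\partial t}\mathrm P\{\mathrm{Bin}(N,t)>j\}=N\,\mathrm P\{\mathrm{Bin}(N-1,t)=j\}\ge c\sqrt{N/p}$$
whenever $|t-p|\le\min(p/2,\sqrt{p/N})$. Integrating yields $1-A^*\ge c\min(1,\sqrt v)$. For every choice of signs we therefore have
$$A^*\le\exp\{-c(\sqrt v+v)\}.\tag{C.7}$$

We next bound $A(\phi)$. Given the training data, the signs are independent, with means $\bar\sigma_g$. If $Q_\pm$ are the two laws of the trials that depend on $\sigma_g$, then
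$$\mathrm E\bar\sigma_g^2=\frac12\sum\frac{(Q_+-Q_-)^2}{Q_++Q_-}\le\mathrm{KL}(Q_+,Q_-)\le Cmb\tau^2\le C\omega^2.$$
The posterior predictive law $\bar f_1$ of class 1 is a product over groups. Put $t=s\tau^2p/(1-p)$, so that $t\le b\tau^2\le\omega^2$. With $\sigma,\sigma'$ independent posterior copies of $\sigma_g$,
$$\chi^2(\bar f_{1g},f_{2g})=\mathrm E_{\sigma,\sigma'}(1+\sigma\sigma't/s)^s-1\le\bar\sigma_g^2t+t^2.$$
Summing over groups gives $\mathrm E\,\mathrm{KL}(\bar f_1,f_2)\le C\omega^2v$.

This expectation is the divergence between the joint laws of the training data and $x$ under classes 1 and 2, after averaging over the signs. By (C.1), the average of $A(\phi)$ over the signs is at least $\exp\{-C\omega(\sqrt v+v)\}$. Fix $\omega$ small and compare with (C.7). For some choice of signs,
$$\log\frac{A(\phi)}{A^*}\ge c(\sqrt v+v)\ge c\min\Big(I,\ \frac Dm+\sqrt{\frac Dm}\Big).\tag{C.8}$$

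Combine (C.4) with the larger of (C.6) and (C.8). For large $C_0$, the loss $1/n$ is absorbed by the term $cI/m$. This proves (C.2). □

## Appendix D Proof of Corollary 3.1

After decreasing $\nu$, Condition (C1) holds with scales $1-\nu$ and $\rho$. Put $\Lambda=d+n\rho\asymp n^{\max(\lambda,1-\gamma)}$. By (C.1) and the predictor gaps in (3.1),
$$ce^{-C\Lambda}\le\bar R^*\le Ke^{-cd}.\tag{D.1}$$

**Step 1.** We prove the upper bound in (a). Outside an event of probability at most $Ke^{-cn}$, each class has at least half its expected size. For such labels, the risk under the true class probabilities is at most twice the risk under the weights $n_k/n$. Also $R^*\le Ke^{-c\Lambda}$ by (3.1), and
$$D/m=o(\Lambda),\qquad r_n\le Cde^{-cn}+Ce^{-cn^{2-\gamma}}.$$
Theorem 2.1 and (2.4) give $\bar R\le Ce^{-cn^\kappa}$.

**Step 2.** We prove the lower bound in (a), and (c). For the labels in Step 1, all estimates used by class 2 lie in $(0,1)$ with probability tending to one. Given the labels, each of the following events is independent of those estimates.

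- The first predictor vanishes on every training node of class 1, while the new node has class 1 and carries that predictor. This has probability at least $e^{-Cn}$.
- Class 1 has no internal training link, while the new node has class 1 and follows a node of that class. This has probability at least $c\rho e^{-Cn^2\rho}\ge e^{-C'n^{2-\gamma}}$ for large $n$.

In either event, class 1 has estimated likelihood zero. The rule then errs whenever class 2 has positive estimated likelihood. Together with $\bar R\ge\bar R^*$ and (D.1), this gives $\bar R\ge ce^{-Cn^\kappa}$.

Under the conditions of (c) we have $\kappa<\lambda$. The upper bound in (D.1) then proves (c).

**Step 3.** Under the conditions of (b), $\Lambda=o(n)$ and $\Lambda=o(n^{2-\gamma})$. Outside an event of probability at most $Ce^{-c\sqrt{n\Lambda}}$, each $n_k/n$ is within a factor $1\pm(\Lambda/n)^{1/4}$ of the true class probability.

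For these labels, exchanging the two sets of weights changes every risk, including the Bayes risk, by a factor $1+o(1)$. Moreover, $\varepsilon\le C\Lambda/n\to0$. Theorem 2.1 gives
$$\bar R\le\{1+o(1)\}\bar R^*+Cde^{-cn}+Ce^{-cn^{2-\gamma}}+Ce^{-c\sqrt{n\Lambda}}.$$
By (D.1), each of the last three terms is $o(\bar R^*)$. This proves (b). □
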